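# Exact Bayes Regret of Retry-Based Bandits: Two Retries Are Not Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic Bayes regret of ReMax in Gaussian multi-armed bandits. Tong et al. (2026) proved that ReMax with $M=2$ retries attains the Lai–Robbins bound on every instance with distinct means. We show that this optimality does not survive averaging over instances. With independently drawn means, the Bayes regret for $M=2$ is asymptotically at least twice Lai's optimal value. For $K\ge3$ arms with uniform means on $[0,1]$, the ratio grows linearly in $K$. For every real $M>2$, the ratio is exactly $M-1$. Thus no integer budget improves on the factor two, three retries are strictly better than two when $K\ge3$, and the ratio is discontinuous at $M=2$. We also show that, with two arms and gap $\Delta$, two-retry ReMax approaches the Lai–Robbins value only at horizons exponential in $1/\Delta^2$, and we compute the transition exactly.

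## 1 Introduction

Stochastic bandits have two classical benchmarks with sharp constants. On a fixed instance, a uniformly good algorithm has regret at least a known multiple of $\log T$ (Lai and Robbins, 1985). When the instance is drawn from a smooth prior, the smallest Bayes regret is a known multiple of $\log^2T$, and an upper-confidence rule attains both benchmarks (Lai, 1987). Kaufmann (2018) compares several index policies with the second benchmark numerically. Atsidakou et al. (2023) prove finite-time bounds of order $\log^2T$ for BayesUCB.

ReMax (Nishimori et al., 2026) explores by maximizing the posterior expected value of the best of $M$ virtual draws. Tong et al. (2026) bound its regret on instances with distinct means by $M-1$ times the Lai–Robbins value. This makes $M=2$ asymptotically optimal on almost every instance. They also observe that nearly tied suboptimal arms delay recovery when the best arm is underestimated.

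These results do not determine the Bayes regret, which is the quantity measured in their random-instance experiment. Their asymptotic bound is pointwise, and their finite-time bound contains a factor $\Delta_{\min}^{-3}$ that is not integrable.

We compute the Bayes regret of the same algorithm and find that the ranking of budgets changes. For $M=2$, underestimation costs a bounded amount on almost every instance, yet it causes at least half of the Bayes regret. Fan and Glynn (2021) showed that Lai–Robbins optimal algorithms must have heavy regret tails. Lai's rule shows that these tails need not affect the leading Bayes constant, so the loss found here is a property of ReMax.

**Contributions**

1. For $M=2$, we find the exact constant in the Bayes regret. It is twice Lai's constant plus a positive term for each triple of arms.
2. For every real $M>2$, we show that the constant is exactly $M-1$ times Lai's. The factor two is therefore the best possible over integer budgets, and $M=3$ attains it.
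3. For two arms and $M=2$, we compute the regret when $\Delta^2\log T$ converges. Its ratio to the Lai–Robbins value moves from two to one on this scale.

## 2 The ReMax Bandit Algorithm

### 2.1 Bandit Setting

There are $K\ge2$ arms, and arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards. Let $I(t)$ be the arm pulled in round $t$. Let $N_i(t)$ and $\hat\mu_i(t)$ be the count and empirical mean of arm $i$ before that round. We usually omit $t$. Put $\mu_\star=\max_i\mu_i$, $\Delta_i=\mu_\star-\mu_i$ and $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{I(t)}$.

The means are drawn independently from a density $f$ with distribution function $F$. We assume that $f$ is continuous almost everywhere and that $f(x)\le Ce^{-cx^2}$ for some $C,c>0$. Write $\rho$ for the law of $\mu$, and define
$$
\mathrm{BR}(T)=\int \mathbb E_\mu[\mathrm{Reg}(T)]\,d\rho(\mu),\qquad
C_{\rm Lai}=\frac{K(K-1)}2\int f^2F^{K-2}\,dx .
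$$
If $f$ is also positive and continuous on an open interval and zero elsewhere, then the infimum of $\mathrm{BR}(T)$ over all algorithms is $(C_{\rm Lai}+o(1))\log^2T$ (Lai, 1987, Theorem 3). We use this fact only as a benchmark.

### 2.2 Objective and Sampling Rule

We study the algorithm of Tong et al. (2026), which does not use $f$. It first pulls every arm once. In later rounds, let $\theta_i\sim\mathcal N(\hat\mu_i,1/N_i)$ be independent. For a probability vector $\pi$, put $Q_\pi(z)=\sum_k\pi_k\mathbf 1\{\theta_k\le z\}$. The algorithm draws $I(t)$ from a maximizer $\pi=\pi_t$ of
$$
J(\pi)=\mathbb E_\theta\Big[\max_i\theta_i-\int_{-\infty}^{\max_i\theta_i}Q_\pi(z)^M\,dz\Big].\tag{1}
$$
For integer $M$, this is the expected maximum of $\theta$ over $M$ independent draws from $\pi$. The extension to real $M$ is due to Nishimori et al. (2026). Throughout, $M\ge2$ is a fixed real number and $r=M-1$.

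### 2.3 Expected-Improvement Balance

Let $G_{ik}=\mathbb E_\theta(\theta_i-\theta_k)_+$. With the standard normal density $\phi$ and distribution function $\Phi$, define
$$
h(u)=\phi(u)-u\Phi(-u),\qquad \sigma_{ik}^2=\frac1{N_i}+\frac1{N_k},\qquad u_{ik}=\frac{\hat\mu_i-\hat\mu_k}{\sigma_{ik}} .
$$
Then $G_{ki}=\sigma_{ik}h(u_{ik})$ for $i\ne k$. The *favorite* $a=a(t)$ is an arm with the largest sampling probability, so $\pi_a\ge1/K$.

**Proposition 1 (Consequences of balance).** In every round after initialization, there is $\lambda>0$ such that the following hold for all $i\ne k$.

(a) $\pi_k^rG_{ik}\le G_{ki}$. If $\hat\mu_k\le\hat\mu_i$ or $a=i$, then $\pi_k\le e^{-u_{ik}^2/(2r)}$.

(b) $\pi_a^r\max_jG_{ja}\le\lambda\le K^{r-1}\sum_j\pi_j^rG_{aj}$.

(c) If $r=1$ and $\pi_j>0$, then $\lambda=\sum_l\pi_lG_{jl}$. If also $j\notin\{i,k\}$, then $\pi_iG_{ki}\le\max\{G_{ji},G_{jk}\}$.

Here $\lambda$ is the common marginal expected improvement (EI) of the arms in the support. The balance condition and the pairwise inequality in (a) are due to Tong et al. (2026) for integer $M$. Appendix A gives the proof.

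**Discussion 1 (Why two retries are critical).** Suppose arm 1 leads arm 2 by $\delta$. Sampling arm 2 costs about $\pi_2\delta$ per round. The posterior cost of favoring the wrong arm is $G_{21}$, which balance sets near $\pi_2^r\delta$. When $\pi_2$ is small, the second cost is negligible for every $r>1$. For $r=1$, the two costs are equal.

## 3 Regret Analysis

### 3.1 Main Results

The constant for $M=2$ involves the overshoot function of Siegmund (1985):
$$
\nu(y)=\frac2{y^2}\exp\Big\{-2\sum_{n\ge1}\frac1n\Phi\Big(-\frac{y\sqrt n}2\Big)\Big\},\qquad I_\nu=\int_0^\infty\nu(y)\,dy .
$$
Since $0<\nu(y)\le\min\{1,2/y^2\}$, we have $0<I_\nu<\infty$. Define
$$
C_{\rm tie}=\frac{I_\nu}4K(K-1)(K-2)\int f^3F^{K-3}\,dx,
$$
with $C_{\rm tie}=0$ for $K=2$.

**Theorem 1 (Bayes regret of ReMax).** In the setting of Section 2,
$$
\lim_{T\to\infty}\frac{\mathrm{BR}(T)}{\log^2T}=
\begin{cases}2C_{\rm Lai}+C_{\rm tie},&M=2,\\[2pt](M-1)\,C_{\rm Lai},&M>2.\end{cases}
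$$

Every integer budget $M\ge2$ therefore loses a factor of at least two. When $K\ge3$, the unique best integer budget is $M=3$. Real budgets approach the optimal constant as $M\downarrow2$, although $M=2$ itself does not attain it.

The factor two also appears without a prior.

**Theorem 2 (Transition to the Lai–Robbins value).** Let $K=M=2$, and let the gap $\Delta=\Delta_T$ satisfy $\Delta^2\log T\to\kappa\in(0,\infty)$. Then
$$
\frac{\mathbb E[\mathrm{Reg}(T)]}{2\log T/\Delta}\longrightarrow1+\chi(\kappa),\qquad
\chi(\kappa)=\frac1{2\kappa}\sum_{n\ge1}\int_0^{\sqrt{2\kappa}}y^3e^{-y\sqrt n}\,dy .
$$
Moreover, $1-\kappa/2\le\chi(\kappa)\le1$, and $\kappa\chi(\kappa)\to\pi^2/2$ as $\kappa\to\infty$.

For example, at the horizon $T=\exp(0.1/\Delta^2)$, the limiting ratio is still at least $1.95$.

### 3.2 Proof Sketch

We split the regret of a round into $\mu_a-\mu_{I(t)}$ and $\mu_\star-\mu_a$. Following Tong et al., we call these the saturation and underestimation terms. Appendices B and C contain the full proofs.

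**Saturation Term.** The main contribution comes from instances whose top two means differ by $\delta=T^{-\alpha}$, with $0<\alpha<1/2$. The runner-up then receives about $2r(1-2\alpha)\log T/\delta^2$ pulls. Integrating over $\delta$ gives $rC_{\rm Lai}\log^2T$.

**Underestimation Term.** This term is caused by rare trajectories. We integrate the best arm's mean against Lebesgue measure, under which the algorithm's posterior for that arm is exact. The term becomes a weighted sum of the EIs of the non-favorite arms along typical trajectories. This change of measure is standard in sequential analysis (Siegmund, 1985), and is related to the posterior-sampling identity of Russo and Van Roy (2014). For $r>1$, the sum is negligible. For $r=1$, the runner-up contributes a second $C_{\rm Lai}\log^2T$.

**Distant Arms.** For $r=1$, an arm $j$ far below the top pair is sampled essentially only when the runner-up's EI reaches a new minimum. Its own EI then falls below that minimum by a random overshoot. At a typical pull of the runner-up, the ratio of the two EIs has mean $\nu(\Delta_j)/2$. Every distant arm thus contributes at leading order, which produces $C_{\rm tie}$.

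## 4 Examples

**Uniform prior.** For $K\ge3$ and means uniform on $[0,1]$, we have $C_{\rm Lai}=K/2$ and $C_{\rm tie}=I_\nu K(K-1)/4$. The ratio to the optimum is $2+I_\nu(K-1)/2$ for $M=2$, compared with $2$ for $M=3$.

**Gaussian prior.** Tong et al. use $K=16$ standard normal means. Numerical quadrature gives $I_\nu\approx2.1$ and a limiting ratio of about $4.8$ for $M=2$. The ratios for $M=3$ and $M=4$ are $2$ and $3$. These are limits for the exact optimizer, and they do not predict the ordering at the horizon $T=20{,}000$ of that experiment.

## References

- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
- L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- E. Kaufmann. On Bayesian index policies for sequential resource allocation. *Ann. Statist.* 46, 2018.
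- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15, 1987.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
- T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.* 5, 1977.
- S. Nishimori, P. Parmas, S. Koyamada, T. Kozuno, T. Kitamura, S. Ishii and Y. Matsuo. Emergence of exploration in policy gradient reinforcement learning via retrying. arXiv:2606.00151, 2026.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39, 2014.
- D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.
- B. Tong, J. Komiyama, S. Nishimori and P. Parmas. Regret analysis of retry-based bandits. arXiv:2605.20854, 2026.
- M. Woodroofe. *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

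## Appendix A: Proof of Proposition 1

Put $\bar s_i=\mathbb E_\theta\int_{-\infty}^{\theta_i}Q_\pi(z)^r\,dz$. Differentiating (1) shows that $\partial J/\partial\pi_i-M\bar s_i$ does not depend on $i$. At a maximizer, there is therefore a number $\lambda$ with $\bar s_i\le\lambda$ for all $i$, and equality on the support.

(a) We have $Q_\pi\le1$, and $Q_\pi(z)\ge\pi_k$ for $z\ge\theta_k$. Hence $\bar s_i-\bar s_k\ge\pi_k^rG_{ik}-G_{ki}$. The left side is nonpositive if $\pi_k>0$, which proves the first claim. If $u=u_{ik}\ge0$, then $\pi_k^r\le h(u)/h(-u)\le\phi(u)/\phi(0)$. If $u<0$ and $a=i$, apply this bound to $\pi_i\ge\pi_k$.

(b) The bound $Q_\pi(z)\ge\pi_a\mathbf 1\{\theta_a\le z\}$ gives $\bar s_j\ge\pi_a^rG_{ja}$, and in particular $\lambda>0$. Also, $Q_\pi(z)^r\le K^{r-1}\sum_j\pi_j^r\mathbf 1\{\theta_j\le z\}$. Integrating over $z<\theta_a$ bounds $\lambda=\bar s_a$.

(c) For $r=1$, we have $\bar s_j=\sum_l\pi_lG_{jl}$. Since $G_{jl}\le G_{jk}+G_{kl}$ for every $l$,
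$$
0\ge\bar s_k-\bar s_j\ge\pi_i(G_{ki}-G_{ji})-(1-\pi_i)G_{jk}.
$$
Rearranging proves the claim. ∎

## Appendix B: Proof of Theorem 1

### B.1 Setup and decomposition

Write $L=\log T$ and $\ell=L^{1/10}$, and take $T$ large. Sums over rounds run over $K<t\le T$. Unless stated otherwise, $C,c>0$ depend only on $K,M,f$. "W.h.p." means with probability tending to one as $T\to\infty$.

Let $\psi=-\log h$. The Mills-ratio bounds give
$$
u\le\psi'(u)\le C(1+|u|),\qquad \psi(u)=\frac{u^2}2+\log(\sqrt{2\pi}\,u^2)+o(1)\quad(u\to\infty).\tag{2}
$$
Also, $h(-u)=u+h(u)$, so $G_{ik}\le\sigma_{ik}(1+|u_{ik}|)$. Define $g(n,y)=n^{-1/2}h(y\sqrt n)$. Then $g(N_j,x-\hat\mu_j)=\mathbb E_\theta(\theta_j-x)_+$.

The $n$th pull of arm $i$ returns $\mu_i+\xi_{i,n}$, where $(\xi_{i,n})$ is a table of independent standard normals. Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards. As in Tong et al., we often condition on the whole table, and we write $\tilde{\mathbb E}$ for this conditional expectation. Set
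$$
B=1+\max_{i,\ n\le T}\sqrt n\,|\hat\mu_{i,n}-\mu_i|,\qquad\mathcal E=\{B\le\ell\}.
$$
The maximal inequality on dyadic blocks gives $\mathbb P(B>1+y)\le CLe^{-y^2/4}$. Hence $\mathbb EB^2\le C\ell^2$ and $\mathbb E[(L+B^2)\mathbf 1_{\mathcal E^c}]=o(1)$. In every round,
$$
\big|u_{ik}-(\mu_i-\mu_k)/\sigma_{ik}\big|\le2B.\tag{3}
$$

An arm is pulled at most once at each value of its count. Thus $\tilde{\mathbb E}\sum_t\pi_k\varphi(N_k)\le\sum_{n\le T}\varphi(n)$ for any $\varphi\ge0$, which may depend on the table. When $a=i$, we have $\pi_i\ge\max\{\pi_k,1/K\}$. Therefore
$$
\tilde{\mathbb E}\sum_{t:a=i}\varphi(N_i)\le K\sum_{n\le T}\varphi(n),\qquad
\tilde{\mathbb E}\sum_{t:a=i}\pi_k\,\varphi(N_i\wedge N_k)\le2\sum_{n\le T}\varphi(n).\tag{4}
$$

We also pass from sampling probabilities to pull counts as follows. Suppose a set of rounds is predictable given the table, and the sum of $\pi_k$ over it is $O_P(y_T)$. Then arm $k$ is pulled $O_P(y_T)$ times in that set. To see this, stop before the sum exceeds a large multiple of $y_T$ and apply Markov's inequality.

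Finally, $\mathrm{BR}(T)=O(1)+\mathrm{Sat}+\mathrm{Und}$, where
$$
\mathrm{Sat}=\sum_{i\ne k}\int(\mu_i-\mu_k)\,\mathbb E\sum_{t:a=i}\pi_k\,d\rho,\qquad
\mathrm{Und}=\int\mathbb E\sum_t(\mu_\star-\mu_a)\,d\rho .\tag{5}
$$

### B.2 Pairwise EI tools

For $i\ne k$, write $\delta=|\mu_i-\mu_k|$ and $d_{ik}=\max\{\delta,T^{-1/2}\}$. Call a round *$(i,k)$-regular* if $\mathcal E$ holds and
$$
a=i,\qquad0<\mu_i-\mu_k\le1,\qquad\ell^4\le\delta^2N_k\le L^2,\qquad\delta^2N_i\ge L^{10}.
$$

**Lemma 1 (Cost of a pair).** Let $X_t=\mathbf 1\{a=i\}\pi_k(\delta+G_{ik})$.

(a) $\tilde{\mathbb E}\sum_tX_t\le C(L+B^2)/d_{ik}$.

(b) If $r>1$, then $\tilde{\mathbb E}\sum_t\pi_k^{r-1}X_t\le CB^2/d_{ik}$.

(c) If $\delta\le1$, then rounds that are not $(i,k)$-regular contribute at most $C\ell^4/d_{ik}$ to $\mathbb E\sum_tX_t$.

*Proof.* Put $n=N_i\wedge N_k$. By (3), $\delta+G_{ik}\le C(\delta+B/\sqrt n)$. For $y\ge32B^2$, (4) bounds the contribution of rounds with $n\delta^2\le y$ by
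$$
C\sum_{n\le T\wedge(y/\delta^2)}(\delta+B/\sqrt n)\le Cy/d_{ik}.\tag{6}
$$
If $a=i$ and $n\delta^2\ge32B^2$, then (3) and Proposition 1(a) give
$$
u_{ik}^2\ge n\delta^2/8,\qquad\pi_k\le e^{-n\delta^2/(16r)},\qquad\delta+G_{ik}\le C\delta.\tag{7}
$$
In this case, $u_{ik}$ has the sign of $\mu_i-\mu_k$.

For (a), take $y=32B^2+32rL$. By (7), the remaining rounds contribute at most $C\delta e^{-\delta^2/(32r)}\le C/d_{ik}$ in total.

For (b), take $y=32B^2$. By (4) and (7), the remainder is at most $C\delta\sum_{n\le T}e^{-(r-1)n\delta^2/(16r)}\le C/d_{ik}$.

For (c), part (a) handles $\mathcal E^c$. On $\mathcal E$, take $y=\ell^4$. In the remaining rounds with $a=i$, we must have $\mu_i>\mu_k$, since otherwise Proposition 1(a) gives $\pi_i<1/K$. By (4), at most $KL^{10}/d_{ik}^2$ of them have $\delta^2N_i<L^{10}$ in expectation. Each contributes at most $C\delta e^{-\ell^4/(16r)}$. All other non-regular rounds have $n\delta^2>L^2$, so they belong to the remainder in (a). ∎

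**Lemma 2 (EI comparisons).** The following hold uniformly as $T\to\infty$.

(a) If $N_i\ge L^8N_j$, $\sqrt{N_j}|x-\hat\mu_j|\le2L$ and $\sqrt{N_j}|x-\hat\mu_i|\le L^{-3}$, then $G_{ji}\sim g(N_j,x-\hat\mu_j)$.

(b) If a round satisfies the conditions for $(i,k)$-regularity, except possibly $a=i$, then $G_{ik}\sim\delta$, $G_{ki}\sim g(N_k,\mu_i-\hat\mu_k)$ and $\max\{\pi_k,G_{ki}\}\le e^{-c\ell^4}$.

(c) On $\mathcal E$, if $\mu_j>\mu_i$, then $G_{ji}\ge(\mu_j-\mu_i)e^{-3\ell^2}$.

*Proof.* In (a), $\sigma_{ij}\sqrt{N_j}=1+O(L^{-8})$, and $u_{ij}$ differs from $\sqrt{N_j}(x-\hat\mu_j)$ by $O(L^{-3})$. By (2), $\psi'=O(L)$ between these values.

In (b), $\sigma_{ik}\le2\delta/\ell^2$. By (3), $\hat\mu_i-\hat\mu_k\sim\delta$ and $u_{ik}\ge\ell^2/3$. Now use (a) and Proposition 1(a).

In (c), put $y=\mu_j-\mu_i$. If $\sigma_{ij}\le y/(4\ell)$, then $G_{ji}\ge\hat\mu_j-\hat\mu_i\ge y/2$. Otherwise, $G_{ji}\ge y\,h(2\ell)/(4\ell)$. ∎

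The first part of the next lemma is a variant of the log-count argument of Tong et al. that has no dependence on $T$.

**Lemma 3 (Suboptimal favorites).**

(a) $\tilde{\mathbb E}\,\#\{t:\lambda\ge\varepsilon\}\le C/\varepsilon^2$, where $\varepsilon>0$ may depend on the table.

(b) For a suboptimal arm $i$, we have $\#\{t:a=i\}=O_P(\Delta_i^{-2})$, uniformly over instances and horizons.

(c) On $\mathcal E$, a suboptimal arm $i$ satisfies $\tilde{\mathbb E}\,\#\{t:a=i\}\le Ce^{6\ell^2}/\Delta_i^2$.

*Proof.* (a) If $\lambda\ge\varepsilon$, then some $k$ has $\pi_kG_{ak}\ge K^{-r}\varepsilon$. With $n=N_a\wedge N_k$ and $u=u_{ak}$,
$$
c\varepsilon^{3/2}\le(\pi_kG_{ak})^{3/2}\le\pi_ke^{-u^2/(4r)}\big(\sigma_{ak}(1+|u|)\big)^{3/2}\le C\pi_kn^{-3/4}.
$$
In particular, $n\le C/\varepsilon^2$. By (4), the expected count is at most $C\varepsilon^{-3/2}\sum_{n\le C/\varepsilon^2}n^{-3/4}\le C/\varepsilon^2$.

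(b) Let arm 1 be optimal. Put $x=\mu_1-\Delta_i/2$, $n_0=\#\{n:\hat\mu_{i,n}>x\}$ and $\varepsilon_0=\inf_ng(n,x-\hat\mu_{1,n})$. If $a=i$ and $\hat\mu_i\le x$, then Jensen's inequality gives $\lambda\ge K^{-r}G_{1i}\ge K^{-r}\varepsilon_0$. By (4) and (a),
$$
\tilde{\mathbb E}\,\#\{t:a=i\}\le Kn_0+C/\varepsilon_0^2 .
$$
Here $\mathbb En_0\le8/\Delta_i^2$. By scaling, $\varepsilon_0/\Delta_i$ stochastically dominates $\inf_{v>0}g(v,-1/2-W_v/v)$ for a standard Brownian motion $W$. This function of $v$ is continuous and positive, and it tends to $1/2$ at infinity. It diverges at zero by the law of the iterated logarithm. Its infimum is therefore positive almost surely.

(c) Combine (a), Lemma 2(c) and Proposition 1(b). ∎

### B.3 The saturation term

**Lemma 4 (Pulls of the runner-up).** Let the instance depend on $T$, with $\mu_1>\mu_2\ge\mu_j$ for $j\ge3$. Suppose $\delta=\mu_1-\mu_2\le1$ and $\delta=T^{-\alpha+o(1)}$, where $0\le\alpha<1/2$. Put $\gamma_\star=2r(1-2\alpha)$, and let "regular" mean $(1,2)$-regular.

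(a) If $0<\gamma<\gamma_\star$, then $N_2(T)>\gamma L/\delta^2$ w.h.p.

(b) If $\gamma>\gamma_\star$, then arm 2 has $O(\delta^{-2})$ expected pulls in regular rounds with $N_2\ge\gamma L/\delta^2$.

(c) Arm 2 has $O_P(\ell^4/\delta^2)$ pulls in non-regular rounds.

(d) $(\delta^2/L)\,\mathbb E\sum_{t:a=1}\pi_2\to\gamma_\star$.

*Proof.* (a) On $\mathcal E$, consider a round with $a=1$ and $N_2\le\gamma L/\delta^2$. Then $\sigma_{12}\ge\delta/\sqrt{\gamma L}$ and $u_{12}\le\sqrt{\gamma L}+2\ell$. Hence $G_{21}\ge\delta T^{-\gamma/2-o(1)}$. By Proposition 1(b), some $k\ne1$ satisfies
$$
\big(\pi_k(\Delta_k+G_{1k})\big)^r\ge\delta^{r-1}\pi_k^rG_{1k}\ge\delta^rT^{-\gamma/2-o(1)}.
$$
Lemma 1(a) bounds the expected number of these rounds by $\delta^{-2}T^{\gamma/(2r)+o(1)}=o(T)$. By Lemma 3(b), only $o_P(T)$ rounds have $a\ne1$. So, w.h.p., some round has $N_2>\gamma L/\delta^2$.

(b) In these rounds, $u_{12}\ge(1-o(1))\sqrt{\gamma L}$, so $\pi_2\le T^{-\gamma/(2r)+o(1)}$. Sum over at most $T$ rounds.

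(c) Use Lemma 1(c) when $a=1$ and Lemma 3(b) otherwise.

(d) Parts (a) and (c) give the lower bound. Part (b) and Lemma 1(c) give the upper bound. ∎

**Proposition 2.** $\mathrm{Sat}/L^2\to rC_{\rm Lai}$.

*Proof.* Fix $(i,k)$ and put $H=\delta\,\mathbb E\sum_{t:a=i}\pi_k$. Lemma 1(a) gives $H\le CL/d_{ik}$. The regions $\delta\le T^{-1/2}$ and $\delta\ge1$ therefore contribute $O(L)$ to (5). Elsewhere, substitute
$$
\mu_i=x,\qquad\mu_k=x\pm\delta,\qquad\delta=T^{-\alpha},\qquad|d\mu_k|=L\delta\,d\alpha.\tag{8}
$$
After division by $L^2$, the integrand is the prior density times $\mp\delta H/L$, and $\delta H/L$ is bounded.

Fix $x$, $\alpha$ and the other means. If $\mu_k=x+\delta$, then $\delta H/L\to0$ by Lemma 1(c). If another mean exceeds $x$, the limit is also zero, by Lemma 3(c) on $\mathcal E$ and Lemma 1(a) on $\mathcal E^c$. If $\mu_k=x-\delta$ and all other means are below $x$, the limit is $\gamma_\star$ by Lemma 4(d).

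Since $\int_0^{1/2}\gamma_\star\,d\alpha=r/2$, dominated convergence gives $\frac r2\int f^2F^{K-2}dx$ for each ordered pair. ∎

### B.4 Rewriting the underestimation term

As a function of $\mu_j$, the likelihood of the history $\mathcal H$ before round $t$ is proportional to $e^{-N_j(\mu_j-\hat\mu_j)^2/2}$. With the other means fixed, Tonelli's theorem gives, for $\Gamma\ge0$,
$$
\int\mathbb E_\mu[\Gamma(\mu_j,\mathcal H)]\,d\mu_j=\int\mathbb E_\mu\big[\mathbb E_\theta\Gamma(\theta_j,\mathcal H)\big]\,d\mu_j .\tag{9}
$$
Let $C_0=2K^r\sup f$, and define
$$
V_j=\mathbf 1\{a\ne j\}\,\mathbb E_\theta\Big[f(\theta_j)(\theta_j-\mu_a)\mathbf 1\{\theta_j>\max_{l\ne j}\mu_l\}\Big],\qquad\bar V_j=\min\{V_j,C_0\lambda\}.
$$
For a large constant $C_1$, let
$$
d\rho_j=\mathbf 1\{|\mu_j|\le C_1\sqrt L\}\,d\mu_j\prod_{l\ne j}f(\mu_l)\,d\mu_l .
$$
This measure has mass $O(\sqrt L)$. Since $f$ is bounded, every pair $i\ne k$ satisfies
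$$
\int d_{ik}^{-1}\,d\rho_j=O(L^{3/2}).\tag{10}
$$

**Lemma 5 (Underestimation as accumulated EI).**
$$
\mathrm{Und}=\sum_j\int\mathbb E\sum_t\bar V_j\,d\rho_j+O(L).
$$

*Proof.* Split $\mathrm{Und}$ according to the optimal arm $j$ and apply (9). This gives the formula exactly, with $V_j$ in place of $\bar V_j$ and no restriction on $\mu_j$.

On the part of $V_j$ where $\hat\mu_a\le(\theta_j+\mu_a)/2$, we have $\theta_j-\mu_a\le2(\theta_j-\hat\mu_a)_+$. By Jensen's inequality and Proposition 1(b), this part is at most $2(\sup f)G_{ja}\le C_0\lambda$. So $V_j-\bar V_j$ is bounded by the complementary part.

Applying (9) in reverse turns that part into the cost of rounds with $\hat\mu_a>\mu_a+\Delta_a/2$. By (4), this cost is at most $\sum_i\int\min\{T\Delta_i,8K/\Delta_i\}\,d\rho=O(L)$.

To restrict $\mu_j$, sum over the possible counts $n\le T$. A draw from $\mathcal N(\hat\mu_{j,n},1/n)$ has marginal law $\mathcal N(\mu_j,2/n)$. The tail assumption on $f$ then gives
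$$
\mathbb E\sum_tV_j\le CT^2e^{-c\mu_j^2}\Big(1+\max_{l\ne j}|\mu_l|\Big).
$$
Its integral over $|\mu_j|>C_1\sqrt L$ is $o(1)$ for large $C_1$. ∎

### B.5 Distant arms when $M=2$

We use the following case of the nonlinear renewal theorem (Lai and Siegmund, 1977; Woodroofe, 1982, Theorem 4.1). Let $Y_n=\sum_{i\le n}D_i+\zeta_n$, where the $D_i$ are independent $\mathcal N(\Delta^2/2,\Delta^2)$ variables and $\zeta_n$ is a function of $D_1,\dots,D_n$. Suppose $\zeta_n/n\to0$ almost surely and, for every $\varepsilon>0$,
$$
\lim_{\eta\downarrow0}\limsup_n\mathbb P\Big(\max_{k\le\eta n}|\zeta_{n+k}-\zeta_n|>\varepsilon\Big)=0 .
$$
Then the overshoot of $Y$ at its first passage above $z$ converges in law as $z\to\infty$. The limit $O$ has the same continuous law as when $\zeta\equiv0$. It satisfies $\mathbb Ee^{-O}=\nu(\Delta)$ (Siegmund, 1985).

**Lemma 6 (EI at a pull of the runner-up).** Let $r=1$. Fix $x$, $\alpha\in(0,1/2)$, $\gamma\in(0,\gamma_\star)$ and $\mu_3,\dots,\mu_K<x$. Set $\delta=T^{-\alpha}$, $\mu_1=x$, $\mu_2=x-\delta$ and $m=\lfloor\gamma L/\delta^2\rfloor$. Let $t_m$ be the round in which arm 2 is pulled with $N_2=m$.

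W.h.p., $t_m\le T$, this round is $(1,2)$-regular, and its sampling distribution is supported on $\{1,2\}$. W.h.p., every $j\ge2$ also has $N_j\ge cL$ and $\hat\mu_j<x$ in this round. At $t_m$, the ratio $g(N_j,x-\hat\mu_j)/\lambda$ tends to 1 in probability for $j=2$. For $j\ge3$, it converges in law to a $[0,1]$-valued variable with mean $\nu(\Delta_j)/2$.

*Proof.* Constants in this lemma may depend on its fixed parameters. We work on $\mathcal E$ and discard events of vanishing probability. Throughout the proof, $j\ge3$. Define
$$
Y_{k,n}=-\log g(n,x-\hat\mu_{k,n}),\qquad Z=\max_{m/2\le n\le m}Y_{2,n},\qquad\tau_j(z)=\min\{n:Y_{j,n}>z\}.
$$
With $S_{k,n}=\sum_{i\le n}\xi_{k,i}$, (2) gives
$$
Y_{k,n}=\frac{n\Delta_k^2}2-\Delta_kS_{k,n}+\frac{S_{k,n}^2}{2n}+\frac32\log n+\log(\sqrt{2\pi}\Delta_k^2)+o(1).\tag{11}
$$
For $k=2$, this holds uniformly over $m/2\le n\le m$. For $k\ge3$, it holds almost surely as $n\to\infty$. In particular, $Z\sim(\alpha+\gamma/2)L$, the maximum defining $Z$ is attained at some $n_\star\ge0.9m$, and $\tau_j(z)\sim2z/\Delta_j^2$.

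*Step 1: counts.* Call a round *late* if $m/2\le N_2\le m$. By Lemma 4(a,c), we have $t_m\le T$, and some regular round occurs while $N_2<m/2$. Hence every late round has $N_1\ge L^{10}/\delta^2$. By Lemma 2(b), late rounds satisfy
$$
G_{21}\sim e^{-Y_{2,N_2}},\qquad G_{12}\sim\delta,\qquad\pi_2\to0.\tag{12}
$$

Put $q=\sum_{j\ge3}\pi_j$. Lemmas 1(a) and 3(b) give $\sum_tq=O_P(L)$, so $N_j\le L^{3/2}$ throughout. Applying the same bounds with horizon $t_0=\lceil e^{\sqrt L}\rceil$ gives $N_j(t_0)=O_P(\sqrt L)$.

If $a\in\{1,2\}$ and $N_1\wedge N_2<L^{10}$, then $\sigma_{12}\ge L^{-5}$ and $|u_{12}|\le3\ell$. Thus $\lambda\ge e^{-5\ell^2}$. By Lemma 3(a,b), only $o_P(t_0)$ rounds have $N_1\wedge N_2<L^{10}$. Both counts are therefore at least $L^{10}$ from round $t_0$ on, and Lemma 2(a) gives
$$
G_{j1}\sim G_{j2}\sim e^{-Y_{j,N_j}}\qquad(t\ge t_0).\tag{13}
$$

*Step 2: an upper bound on $N_j$.* Fix $\eta>0$. Consider rounds $t_0\le t\le t_m$ with $Y_{j,N_j}>Z+\eta$. In these rounds, $u_{1j}\ge c\sqrt L$, so $\pi_j\le T^{-c}$.

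We claim that $\pi_j=0$ if also $q\le1/L$. In a late round, (12) gives $\pi_1G_{21}\ge(1-o(1))e^{-Z}$. In an earlier round, $a\in\{1,2\}$ and $\sigma_{12}^2\ge2/m$. By (3),
$$
\min\{G_{12},G_{21}\}\ge T^{-\alpha-\gamma/4-o(1)}\ge Ke^{-Z}.
$$
In both cases, (13) and Proposition 1(c) rule out $\pi_j>0$.

Only $O_P(L^2)$ rounds have $q>1/L$. So, w.h.p., arm $j$ is not pulled in any of the rounds considered. Since $N_j(t_0)=o_P(L)$, we obtain $N_j(t_m)\le\tau_j(Z+\eta)$ w.h.p.

*Step 3: a lower bound on $N_j$.* Put $w=\lceil\delta^{-3/2}\rceil$. By a union bound, w.h.p. all increments of $(S_{2,n})_{n\le T}$ over at most $w$ steps have absolute value at most $3\sqrt{wL}$. Then (11) gives $Y_{2,n}\ge Z-\eta/2$ for $n_\star-w\le n\le n_\star$.

Consider rounds with $n_\star-w\le N_2<n_\star$ and $Y_{j,N_j}\le Z-\eta$. We claim that they satisfy $q\ge\delta\pi_2/L$. This is immediate if $q>1/L$. Otherwise $\pi_1\to1$, and Proposition 1 gives
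$$
\pi_1G_{j1}\le\lambda\le G_{21}+q\max_kG_{1k}\le G_{21}+C\ell q .
$$
By (12) and (13), $G_{j1}\ge(e^{\eta/2}-o(1))G_{21}$. Also, $G_{21}\ge\pi_2G_{12}\sim\delta\pi_2$. These bounds prove the claim.

Arm 2 is therefore pulled only $O_P(L^2/\delta)=o_P(w)$ times in these rounds. However, it is pulled $w$ times with $n_\star-w\le N_2<n_\star$ before $t_m$. At one of those pulls, we must have $Y_{j,N_j}>Z-\eta$. Hence $N_j(t_m)\ge\tau_j(Z-\eta)$ w.h.p.

*Step 4: overshoots.* The renewal theorem applies to (11) with $k=j$. Its last condition holds for $S_{j,n}^2/(2n)$ by Kolmogorov's maximal inequality, and is immediate for the remaining perturbation terms. Thus $O_j(z)=Y_{j,\tau_j(z)}-z$ converges in law to a variable $O_j$ with $\mathbb Ee^{-O_j}=\nu(\Delta_j)$.

The level $Z$ depends only on arm 2's rewards and tends to infinity. So the event that $O_j(Z-\eta)>2\eta$ for all $j\ge3$ has limiting probability arbitrarily close to one for small $\eta$. On this event, Steps 2 and 3 give $N_j(t_m)=\tau_j(Z)$ and $Y_{j,N_j(t_m)}>Z+\eta$. Step 2 then gives first $q\le1/L$ and then $q=0$ at $t_m$.

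Letting $\eta\downarrow0$ proves the w.h.p. assertions. At $t_m$, we now have $\lambda=\pi_1G_{21}\sim e^{-Y_{2,m}}$. This proves the assertion for arm 2 and gives
$$
g(N_j,x-\hat\mu_j)/\lambda\sim e^{-(Z-Y_{2,m})}\,e^{-O_j(Z)}.\tag{14}
$$

Finally, put $y=(m-n)\delta^2$ and $W_y=\delta(S_{2,m}-S_{2,n})$. This is a Brownian motion sampled on a grid of mesh $\delta^2$. Since $\ell^2=o(m\delta^2)$, (11) gives
$$
Y_{2,n}-Y_{2,m}=W_y-y/2+o(1)(1+y+|W_y|)
$$
uniformly over $m/2\le n\le m$. Hence $Z-Y_{2,m}$ converges in law to $\sup_{y\ge0}(W_y-y/2)$, which is exponential with mean one. Conditioning on arm 2's rewards shows that the two factors in (14) are independent in the limit. Their limiting means are $1/2$ and $\nu(\Delta_j)$. ∎

### B.6 An integrable bound when $M=2$

Let $r=1$, and let $b=b(t)$ maximize $\pi_kG_{ak}$ over $k$. If $a=i$ and $b=k$, Proposition 1 gives
$$
\lambda/K\le\pi_kG_{ik}\le G_{ki},\qquad\max_jG_{ji}\le K\lambda,\qquad\bar V_j\le C\pi_kG_{ik}.\tag{15}
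$$
For $j\ne i$, let $H_{ikj}$ be the expected sum of $\bar V_j$ over $(i,k)$-regular rounds with $b=k$. By Lemma 1(a), $H_{ikj}\le CL/\delta$.

Let $t_m$ be the round in which arm $k$ is pulled with $N_k=m$. Given the table and the past, arm $k$ is pulled with probability $\pi_k$. Hence
$$
H_{ikj}=\sum_m\mathbb E\Big[\frac{\bar V_j}{\pi_k}(t_m)\,;\ t_m\le T,\ t_m\text{ is }(i,k)\text{-regular},\ b(t_m)=k\Big].\tag{16}
$$
By (15) and Lemma 2(b), the variable inside each expectation is at most $C\delta$.

**Lemma 7 (Decay in the distant mean).** If $i,k,j$ are distinct and $|\mu_i-\mu_j|\ge1$, then
$$
\delta H_{ikj}/L\le C(\mu_i-\mu_j)^{-2}+1/L .
$$

*Proof.* In the rounds counted, $G_{ji}\le K^2G_{ki}\le K^2e^{-c\ell^4}$. If $\mu_j\ge\mu_i+1$, this contradicts Lemma 2(c), so $H_{ikj}=0$.

Now let $D=\mu_i-\mu_j\ge1$, and define $Y$ as in Lemma 6 with $x=\mu_i$. Then $V_j\le Ce^{-Y_{j,N_j}}$. Rounds with $N_j>16L/D^2$ have $V_j\le T^{-2}$, and they account for the term $1/L$.

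In the other rounds, Lemma 2(a,b) and (15) give $Y_{k,N_k}\le Y_{j,N_j}+C$ and $1/\pi_k\le C\delta e^{Y_{k,N_k}}$. Their contribution to (16) is at most
$$
C\delta\sum_{n\le16L/D^2}\ \sum_{m\ge\ell^4/\delta^2}\mathbb E\big[e^{Y_{k,m}-Y_{j,n}};\ Y_{k,m}\le Y_{j,n}+C,\ A_m\big].\tag{17}
$$
Here $v_m=\delta\sqrt m$, $u_m=\sqrt m(x-\hat\mu_{k,m})$ has law $\mathcal N(v_m,1)$, and $A_m=\{|u_m-v_m|\le\ell\}$.

Let $p_m$ be the density of $Y_{k,m}=\log(v_m/\delta)+\psi(u_m)$ restricted to $A_m$. We claim that $\sum_{m\ge\ell^4/\delta^2}p_m(z)\le C/\delta^2$ for every $z$.

The map $v\mapsto\log(v/\delta)+\psi(v)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with derivative at least $v$. Let $v_\star$ be the preimage of $z$. By (2), $v_m/2\le\psi'\le Cv_m$ on $[v_m-\ell,v_m+\ell]$. If $A_m$ holds and $Y_{k,m}=z$, then
$$
Cv_m|u_m-v_m|\ge|\psi(u_m)-\psi(v_m)|\ge|v_\star^2-v_m^2|/2\ge v_m|v_\star-v_m|/2 .
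$$
Hence $p_m(z)\le Cv_m^{-1}e^{-c(v_m-v_\star)^2}$. Since $\delta^2/(3v_m)\le v_{m+1}-v_m\le1$, comparison with a Gaussian integral proves the claim.

The variable $Y_{j,n}$ is independent of arm $k$'s rewards. Each inner sum in (17) is therefore at most $C/\delta^2$, and (17) is at most $CL/(D^2\delta)$. ∎

### B.7 Completion of the proof of Theorem 1

Suppose first that $r>1$. Proposition 1(b) and Lemma 1(b) give $\mathbb E\sum_t\lambda\le C\ell^2\sum_{i\ne k}d_{ik}^{-1}$. By Lemma 5 and (10), $\mathrm{Und}=O(\ell^2L^{3/2})=o(L^2)$. Proposition 2 completes this case.

Now let $r=1$. Split the rounds in Lemma 5 according to $(a,b)=(i,k)$. By (15) and Lemma 1(a), the regions $\delta\le T^{-1/2}$ and $\delta\ge1$ contribute $O(L^{3/2})$. By Lemma 1(c) and (10), the remaining non-regular rounds contribute $O(\ell^4L^{3/2})=o(L^2)$. Thus
$$
\mathrm{Und}=\sum_{i\ne k}\sum_{j\ne i}\int_{T^{-1/2}<\mu_i-\mu_k<1}H_{ikj}\,d\rho_j+o(L^2).
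$$

Apply (8) with $\mu_k=x-\delta$. Fix $\alpha$, a continuity point $x$ of $f$, and the other means. If one of these means exceeds $x$, then Lemma 3(c) gives $\delta H_{ikj}/L\to0$. Suppose instead that they are all below $x$.

By Lemma 4(b), the terms of (16) with $m\ge\gamma L/\delta^2$ sum to $O(1/\delta)$ for each $\gamma>\gamma_\star$. For $m=\lfloor\gamma L/\delta^2\rfloor$ with $0<\gamma<\gamma_\star$, Lemma 6 applies. W.h.p., the event in (16) holds and $\lambda=\pi_kG_{ik}\sim\pi_k\delta$. In that round,
$$
V_j=\mathbb E_\theta[f(\theta_j)(\theta_j-x)_+]=(f(x)+o(1))\,g(N_j,x-\hat\mu_j).
$$
The last equality holds because $\hat\mu_j<x$ and $N_j\to\infty$: the posterior weighted by $(\theta_j-x)_+$ concentrates within $O(N_j^{-1/2})$ of $x$. Since $C_0>\sup f$, the truncation in $\bar V_j$ has no effect in the limit.

Write the sum in (16) as $L/\delta^2$ times an integral over $\gamma$. Lemma 6 and bounded convergence give
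$$
\frac{\delta H_{ikj}}L\longrightarrow\gamma_\star f(x)\times
\begin{cases}1,&j=k,\\ \nu(x-\mu_j)/2,&j\ne k.\end{cases}
$$

We may integrate these limits. For $j=k$, the integrand is bounded and the remaining measure is finite. For $j\ne k$, Lemma 7 and $H_{ikj}\le CL/\delta$ give the bound $C/(1+(x-\mu_j)^2)+1/L$. The first term is integrable, and the second contributes $O(L^{-1/2})$. Since $\int_0^{1/2}\gamma_\star\,d\alpha=1/2$,
$$
\frac{\mathrm{Und}}{L^2}\longrightarrow\frac{K(K-1)}2\int f^2F^{K-2}dx+\frac{I_\nu}4K(K-1)(K-2)\int f^3F^{K-3}dx=C_{\rm Lai}+C_{\rm tie}.
$$
Adding Proposition 2 proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Let arm 1 be optimal, and put $R=\#\{t:a=2\}$. Lemma 4(d) with $\alpha=0$ gives $\mathbb E\sum_{t:a=1}\pi_2\sim2L/\Delta^2$. No round is $(2,1)$-regular, so Lemma 1(c) gives $\mathbb E\sum_{t:a=2}\pi_1=o(L/\Delta^2)$. Since $2L/\Delta^2\sim2\kappa/\Delta^4$, it suffices to prove
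$$
\Delta^4\,\mathbb ER\longrightarrow2\kappa\chi(\kappa).\tag{18}
$$

By Proposition 1(b,c), $\pi_1=p(u_{21})$, where $p(u)=h(u)/(h(u)+h(-u))$. This function is decreasing, and (2) gives $p(u)\sim\phi(u)/u^3$ as $u\to\infty$. Fix $\eta\in(0,1)$.

### C.1 Upper bound

By (4), the expected number of rounds with $a=2$ and $\hat\mu_2>\mu_2+\eta\Delta$ is at most $C/(\eta\Delta)^2$. In the other rounds with $a=2$ and $N_1=n$,
$$
0\le u_{21}\le U_n:=\sqrt n(\mu_2+\eta\Delta-\hat\mu_{1,n}).
$$
Given the table, their expected number is at most $\min\{T,1/p(U_n)\}\mathbf 1\{U_n\ge0\}$. Put $\Delta'=(1-\eta)\Delta$. Since $U_n$ has law $\mathcal N(-\Delta'\sqrt n,1)$,
$$
\mathbb ER\le\frac C{\eta^2\Delta^2}+\sum_{n\ge1}e^{-n\Delta'^2/2}\int_0^\infty\min\{T,1/p(u)\}\,\phi(u)\,e^{-u\Delta'\sqrt n}\,du .
$$

The range $u\le1$ contributes $O(\Delta^{-2})$. For $u>1$, substitute $u=y/\Delta$. The quantity $\Delta^3\min\{T,1/p(u)\}\phi(u)$ is at most $Cy^3$. It tends to $y^3$ for $y<\sqrt{2\kappa}$ and to zero for $y>\sqrt{2\kappa}$. Since $\sum_n\int_0^\infty y^3e^{-(1-\eta)y\sqrt n}dy<\infty$, dominated convergence gives
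$$
\limsup\Delta^4\,\mathbb ER\le\sum_{n\ge1}\int_0^{\sqrt{2\kappa}}y^3e^{-(1-\eta)y\sqrt n}\,dy .
$$

### C.2 Lower bound

Fix $n$ and $y\in(0,\sqrt{2\kappa})$, and put $u=y/\Delta$. Condition on $\sqrt n(\mu_2-\eta\Delta-\hat\mu_{1,n})=u$. Then $\hat\mu_{1,n'}=\hat\mu_{1,n}+O_P(1)$ for $n'\le n$. Arm 2's rewards are unaffected, so w.h.p. $|\hat\mu_2-\mu_2|\le\ell/\sqrt{N_2}$ in all rounds.

While $N_1\le n$, we therefore have $\hat\mu_2-\hat\mu_1\sim u/\sqrt n$ and $1/n\le\sigma_{12}^2\le2$. Hence $a=2$ and $T^{-1+c}\le\pi_1\le T^{-c}$, where $c>0$ depends on $n,y,\kappa$. W.h.p., arm 1 reaches count $n$ before round $T/2$ and is not pulled in the next $\lceil L^2\rceil$ rounds.

From then until its next pull, $N_2\ge L^2$ and $\hat\mu_2\ge\mu_2-\eta\Delta$. Thus $u_{21}\ge u/\sqrt{1+n/L^2}$, which gives $\pi_1\le(1+o(1))p(u)$. Since $1/p(u)=o(T)$, the conditional expected number of rounds with $N_1=n$ and $a=2$ is at least $(1-o(1))/p(u)$.

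The conditioning variable has density $\phi(u+(1+\eta)\Delta\sqrt n)$ at $u$. Integrating over $y$, summing over $n$ and applying Fatou's lemma gives
$$
\liminf\Delta^4\,\mathbb ER\ge\sum_{n\ge1}\int_0^{\sqrt{2\kappa}}y^3e^{-(1+\eta)y\sqrt n}\,dy .
$$
Letting $\eta\downarrow0$ in the two bounds proves (18).

Finally, comparison with an integral gives $2/y^2-1\le\sum_{n\ge1}e^{-y\sqrt n}\le2/y^2$. This yields $1-\kappa/2\le\chi(\kappa)\le1$. As $\kappa\to\infty$, we have $2\kappa\chi(\kappa)\to\sum_{n\ge1}6/n^2=\pi^2$. ∎
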